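\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{f_{\mathbf{w},b}}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\fas}{fas}

\title{On the Hardness of Robustness to Targeted\\
Data Poisoning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In targeted label poisoning, an attacker flips training labels so that a
chosen test point receives a chosen class. The least number of flips that
makes this possible is the robustness of the dataset. The main theorem of
Gupta, Prabhu, Chakraborty and Venkatesh states that, for linear
classifiers, comparing robustness with a threshold is NP-Complete. We give a
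short, elementary proof. Take the incidence vectors of the arcs of a
directed graph, label them all positive, and ask for the origin to be
classified as negative. The robustness is then exactly the size of a minimum
feedback arc set. The reduction has one kind of training point and no
auxiliary points or coordinates, and the flipped labels are themselves the
solution of the graph problem. It also closes a gap in the original
argument, which overlooks the bias term.
\end{abstract}

\section{Introduction}

\emph{Data poisoning} attacks a learned model through the examples on which
it is trained \citep{biggio}. A \emph{targeted} attacker cares about one
prediction only. \citet{gupta} study a targeted attacker who can do nothing
but flip labels, and who knows only that the victim uses a linear
classifier. Their notion of robustness answers the following question:
\begin{quote}\itshape
How many training labels must change before some linear classifier fits the
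data and gives the test point the attacker's label?
\end{quote}
Their main theorem says that the associated decision problem is NP-Complete.

For example, let $(-1,1,0)$, $(0,-1,1)$ and $(1,0,-1)$ be positive training
points, and suppose that the attacker wants the origin to be negative. To
score all three points above the origin, a weight vector would need
$w_1<w_2<w_3<w_1$. So one label must be flipped, just as one arc must be
deleted to break a directed triangle. Our hardness proof is this observation
applied to an arbitrary directed graph.

This paper makes two contributions. The first is a proof of the full theorem
that needs only the NP-hardness of feedback arc set \citep{karp},
topological sorting and Cramer's rule. The second is a correction: the
instances built by \citet{gupta} all have robustness zero, and we show how
to repair them.

\section{Related Work}

Small sets of label flips that change one prediction have been studied for
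known training procedures, both to find attacks \citep{yang} and to certify
their absence \citep{mohgaonkar}. The definition of \citet{gupta} involves
no training procedure. This places it next to the classical problem of
minimizing the number of errors of a halfspace; see \citet{munteanu} for
recent lower bounds on that problem.

Hardness of robustness can be deduced from either of two classical results.
\citet{jp} prove hardness of the open hemisphere problem, which underlies
halfspace depth \citep{bremner}. They reduce from MAX 2-SAT, and add
auxiliary points that make the weights behave like truth values.
\citet{hsv} prove hardness of error minimization by a reduction from hitting
set, and \citet[Chapter~24]{ab} present a version for vertex cover. The
reduction of \citet{gupta} is of this second type. Such reductions use
different kinds of points for vertices and for edges, and must convert
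errors on edge points into vertices of a cover. Our proof uses neither
result, and needs neither auxiliary points nor a conversion step.

The closest earlier idea comes from the study of infeasible linear systems.
Deleting as few inequalities as possible to restore feasibility is NP-hard
\citep{sankaran}, and the standard reduction writes an arc $(u,v)$ as the
inequality $z_u-z_v\le-1$; see \citet[Section~1]{berczi}. We borrow this
encoding. On its own it gives no hardness for classifiers with a bias, since
the right-hand side becomes a free parameter and a constant classifier fits
every point. What we add is the observation that the target point fixes the
sign of that parameter, so that the encoding works with no further gadget.
We know of no earlier use of it for robustness.

For membership in NP we use the textbook argument that a feasible linear
system has a small solution \citep[Chapter~10]{schrijver}. It is short
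enough to include.

\section{Problem Setting}

We use the model of \citet{gupta}.

\subsection{Preliminaries}
The hypothesis space $\mathcal H$ consists of all classifiers
\[
\f(x)=\sign(\w^Tx+b),\qquad \w\in\mathbb R^d,\ b\in\mathbb R .
\]
We set $\sign(0)=+1$.\footnote{If $\sign(0)=-1$, the only change to the
proof of Theorem~\ref{thm:main} is to decrease $b$ where it is increased.}
Input features are rational numbers written in binary, and the dimension $d$
is part of the input. We write $[m]=\{1,\dots,m\}$, and $e_v$ for the unit
vector of coordinate $v$.

\subsection{Threat Model}
The victim holds a clean dataset $\Dc=\{(x_i,y_i)\mid i\in[m]\}$ with labels
in $\{+1,-1\}$. The attacker holds a target $(x_t,y_t)$, where $x_t$ is not
a training point and $t$ is an index outside $[m]$. The attacker replaces
the labels $y_i$ by labels $y_i'\in\{+1,-1\}$, hoping that the victim will
learn a classifier that maps $x_t$ to $y_t$.

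\subsection{Robustness}
The robustness $r$ is the least number of changed labels for which some
$f\in\mathcal H$ satisfies $f(x_t)=y_t$ and $f(x_i)=y_i'$ for all $i\in[m]$.
Since $f$ determines the labels $y'_i$, this is the same as
\begin{equation}\label{eq:r}
r=\min_{\substack{f\in\mathcal H\\ f(x_t)=y_t}}
\bigl|\{i\in[m]\mid f(x_i)\ne y_i\}\bigr| .
\end{equation}
The minimum exists, because $\mathcal H$ contains both constant classifiers.

\section{Computing Robustness}

A \emph{feedback arc set} of a directed graph $G=(V,A)$ is a set of arcs
whose deletion leaves no directed cycle. Let $\fas(G)$ be the least size of
such a set. \citet{karp} proved that, given $G$ and $k$, deciding whether
$\fas(G)\le k$ is NP-Complete. We may assume that $G$ has no loops, since a
loop belongs to every feedback arc set.

\begin{theorem}[stated by \citealp{gupta}]\label{thm:main}
For linear binary classifiers, the following problem is NP-Complete: on
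input $\Dc$, $(x_t,y_t)$ and $\kappa$, decide whether $r<\kappa$.
\end{theorem}

\begin{proof}
\textbf{In NP}: It suffices to show that the minimum in \eqref{eq:r} is
attained by a classifier of polynomial bit length, since a verifier can then
check its label on $x_t$ and count its errors. Take any minimizer $\f$, and
put $y_i'=\f(x_i)$ for $i\in[m]\cup\{t\}$. Increasing $b$ slightly and then
scaling $(\w,b)$ gives a solution of
\begin{equation}\label{eq:lp}
y_i'(\w^Tx_i+b)\ge1\qquad(i\in[m]\cup\{t\}).
\end{equation}
Every solution of \eqref{eq:lp} is again a minimizer. Choose a solution $z$
at which as many inequalities as possible hold with equality. By Cramer's
rule, these equations have a rational solution $z'$ of polynomial bit
length. If $z'$ violated \eqref{eq:lp}, the last feasible point on the
segment from $z$ to $z'$ would satisfy the same equations and one more,
contrary to the choice of $z$. So $z'$ is the required classifier.

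\textbf{NP-hardness}: Given $G=(V,A)$, work in $\mathbb R^V$ and set
\begin{gather*}
\Dc=\{(e_v-e_u,\,+1)\mid (u,v)\in A\},\\
(x_t,y_t)=(\zero,-1).
\end{gather*}
This takes polynomial time, and the training points are distinct and
nonzero. We show that $r=\fas(G)$, so that $\kappa=k+1$ completes the
reduction.

Suppose that $\f(\zero)=-1$. A correctly classified point $e_v-e_u$ scores
higher than the origin, which means that $w_u<w_v$. Weights cannot increase
all the way around a cycle, so the misclassified arcs form a feedback arc
set. Hence $r\ge\fas(G)$.

Conversely, delete a minimum feedback arc set $F$, let $w_v$ be the position
of $v$ in a topological order of the remaining graph, and let $b=-\frac12$.
Then $\f(\zero)=-1$, and every arc $(u,v)\notin F$ is classified correctly,
because $w_v-w_u+b\ge\frac12$. Hence $r\le\fas(G)$.
\end{proof}

\subsection{Simplicity of the Instances}
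The hard instances use one training label, two nonzero coordinates per
point, and the feature values $-1,0,1$. With all labels $+1$ and the target
$(\zero,-1)$, the two obvious ways to restrict them further make the problem
easy.

If all features are $0$ or $1$, then $\w=(1,\dots,1)$ and $b=-\frac12$ show
that $r=0$. If every point has just one nonzero coordinate, let $p_j$ and
$q_j$ count the points on the two halves of the $j$th axis. Correctly
classified points can lie on only one half of each axis. Either half can be
classified correctly in full, by taking $b=-1$ and a large weight $w_j$ of
the appropriate sign. Thus $r=\sum_j\min(p_j,q_j)$.

\subsection{The Original Reduction}
For an undirected graph on $[n]$, the proof sketch in the arXiv version of
\citet{gupta} uses a point $(e_i,-1)$ for each vertex, a point
$(e_i+e_j+e_{n+1},+1)$ for each edge, and the target $(e_{n+1},-1)$. The
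classifier with $\w=(1,\dots,1)$ and $b=-2$ agrees with all these labels, so
$r=0$ for every graph. The step that fails is the inference of $w_i<0$ from
$w_i+b<0$.

Those instances have binary features and linearly separable clean data
containing both classes. Theorem~\ref{thm:main} does not ask for these
properties, but they can be retained. It is enough to drop the last
coordinate and reverse the target label.

\begin{theorem}\label{thm:binary}
The problem remains NP-Complete when all features are $0$ or $1$, and $\Dc$
is linearly separable and contains both labels.\footnote{The proof is in the
Appendix. It plays no part in Theorem~\ref{thm:main}.}
\end{theorem}

\section{Conclusion and Future Work}
A linear classifier orders the coordinates by weight. Once the target is
placed at the origin, each arc that does not go forward in this order costs
one label flip, and NP-hardness of robustness follows directly. The
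definition studied here asks only that \emph{some} classifier fitting the
poisoned data output the target label. It would be interesting to have an
equally short treatment of the variant in which \emph{every} such classifier
must do so.

\appendix
\section{Appendix}
\subsection{Remaining Proof}
The construction below follows the covering reductions of \citet{hsv} and
\citet{gupta}. Its last step is the familiar reason why a perceptron cannot
compute XOR \citep{mp}.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Membership in NP is as in Theorem~\ref{thm:main}. For hardness, recall that
deciding whether a simple graph has a vertex cover of size at most $k$ is
NP-Complete \citep{karp}. Given such a graph with at least one edge, take a
point $(e_v,-1)$ for each vertex $v$, a point $(e_u+e_v,+1)$ for each edge
$uv$, and the target $(\zero,+1)$. The clean data are separated by
$\w=(2,\dots,2)$ and $b=-3$. We show that $r$ is the least size of a vertex
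cover.

Given a cover $C$, put $w_v=2$ for $v\in C$, $w_v=-2$ for $v\notin C$, and
$b=1$. This classifier labels the origin $+1$ and errs only on the points
$e_v$ with $v\in C$. So $r\le|C|$.

Conversely, let $\f$ attain \eqref{eq:r}, and write $g(x)=\w^Tx+b$. Choose
one vertex from the support of each misclassified point. If neither end of
an edge $uv$ were chosen, then $e_u$, $e_v$ and $e_u+e_v$ would all be
classified correctly, giving
\[
0>g(e_u)+g(e_v)=g(e_u+e_v)+g(\zero)\ge0 .
\]
This is impossible, so the chosen vertices form a cover of size at most $r$.
\end{proof}

\end{document}
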